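\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}

\begin{document}

\title{A Short Derivation of the Privacy Loss and the Optimal Mask Ratio in Scalar Cloud-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a scalar linear Gaussian plant that a cloud controls with a fixed nonzero gain through additive Gaussian privacy masks. Pedram, Tanaka, and Hale computed the information rates between the state and the cloud's estimate, and showed that their sum is minimized when a ratio of noise variances solves a quartic equation. We give a short proof of these results, for positive uplink noise and positive total noise at the plant input. One change of variables reduces the uplink information to a tridiagonal determinant, and one monotone derivative identifies the optimal ratio. The proof uses no Kalman recursion, Riccati convergence theorem, or spectral limit theorem. Closed-loop stability is needed only for the control cost.
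\end{abstract}

\section{Introduction}
\label{secintro}
A client who lets a cloud control its plant discloses the state in two ways. The cloud reads the measurements, and it also knows the commands that move the plant. The client can add noise to both signals, and must then decide how much to add to each.

Directed information was proposed as a privacy measure for such systems in \cite{tanaka}. Pedram, Tanaka, and Hale \cite{pth} accounted for both directions in a scalar loop. Their main result is a formula for the mutual information rate, together with its unique minimizer \cite[Lemma~1, Propositions~3 and~4]{pth}. Hayati, van de Wouw, and Murguia \cite{hayati} adapted their computation to vector systems with a fixed-gain estimator. For stationary Gaussian processes, information rates can also be written as spectral integrals \cite{geweke,wechsler,fang}.

Both approaches rely on an external limit theorem. The spectral one needs a theorem of Kolmogorov--Szeg\H{o} type, followed by the evaluation of an integral. The proof in \cite{pth}, the only proof of the full result known to us, carries the Kalman recursions through each term of the directed information and then invokes convergence of the Riccati recursion. It finds the minimizer by taking the Riccati solution as a new variable, eliminating it again, and separately counting the roots of the resulting quartic.

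In this paper, we replace these steps by two observations:
\begin{itemize}
\item[(A)] Applying the closed-loop difference operator to the cloud's observations preserves their entropy and removes the feedback. The covariance matrix becomes tridiagonal, so the uplink rate is read off from a linear recurrence with constant coefficients.
\item[(B)] The derivative of the privacy loss with respect to the \emph{logarithm} of the noise ratio is an increasing function minus a decreasing one. This gives existence, uniqueness, and the quartic equation at once.
\end{itemize}

The ingredients of (A) are classical. Ratios of determinants were used for Gaussian feedback channels by Cover and Pombra \cite{cover}. Reduction to a moving average gives closed forms for Granger causality \cite{barnett}, and the covariance determinant of a moving average is familiar from exact likelihood computations (e.g., \cite{anderson}). Our contribution is the resulting shorter proof. The downlink information and the control cost already have brief derivations in \cite{pth}, which we repeat for completeness. Beyond elementary algebra and calculus, we use only the chain rules and the Gaussian formulas for entropy and conditional mean.

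\textbf{Notation}: We write $X^t=(X_0,\dots,X_t)$, with $X^{-1}$ empty. Logarithms are natural, and $h$ is differential entropy. The forward and backward directed informations \cite{massey} are
\begin{align*}
I(X^T\rightarrow Y^T)&\triangleq\sum\nolimits_{t=0}^T I(X^t;Y_t\mid Y^{t-1}),\\
I(X^T\leftarrow Y^T)&\triangleq\sum\nolimits_{t=1}^T I(Y^{t-1};X_t\mid X^{t-1}).
\end{align*}

\section{Problem Formulation}
\label{secmodel}
We use the model of \cite{pth}. The state $X_t$, the cloud's observation $Y_t$, and its command $U_t$ are scalars satisfying
\begin{equation}
\label{eqmodel}
\begin{aligned}
&Y_t=X_t+N_t,\quad U_t=kY_t && (t\geq0),\\
&X_t=aX_{t-1}+U_{t-1}+Z_t && (t\geq1),
\end{aligned}
\end{equation}
where $a\in\mathbb{R}$, $k\neq0$, and $Z_t=M_{t-1}+W_t$. The uplink mask $N_t$, the downlink mask $M_t$, the process noise $W_t$, and the initial state $X_0$ are centered Gaussian variables with variances $n$, $m$, $w$, and $\sigma\geq0$. They are independent of each other and across time. Unless stated otherwise, $n>0$ and $p\triangleq m+w>0$. The \emph{noise-to-noise ratio} is $\alpha\triangleq n/p$.

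The cloud's estimate is $\hat X_t=\mathbb{E}[X_t\mid Y^t]$. In \cite{pth}, $\sigma=0$, and every command, including $U_0=kY_0$, is treated as a function of the estimates up to that time. Accordingly, when $\sigma=0$ we let $Y_0$ stand in for the constant entry $\hat X_0$ of $\hat X^t$. The other natural convention, in which $X_0=0$ and nothing is sent at time $0$, is our case $\sigma=p$ with the clock shifted by one step.

The records $\hat X^t$ and $Y^t$ determine each other. Indeed, Gaussian conditioning gives
\[
\hat X_t=\frac{v_t}{v_t+n}\,Y_t+(\text{a function of }Y^{t-1}),
\]
where $v_0=\sigma$ and $v_t=\operatorname{Var}(X_t\mid Y^{t-1})\geq p$ for $t\geq1$, so the claim follows by induction. We may therefore replace $\hat X$ by $Y$ in all information quantities.

By the chain rule, $I(X^t;Y^t)-I(X^{t-1};Y^{t-1})$ equals $I(X^t;Y_t\mid Y^{t-1})+I(Y^{t-1};X_t\mid X^{t-1})$. Summing over $t$ gives the conservation law of \cite{massey2}:
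\begin{equation}
\label{eqcons}
I(X^T;Y^T)=I(X^T\rightarrow Y^T)+I(X^T\leftarrow Y^T).
\end{equation}

\section{Main Results}

\subsection{Evaluation of the performance metrics}
The privacy loss and the control cost, with weights $q,r\geq0$, are
\begin{align*}
I_\infty(X;\hat X)&\triangleq\limsup_{T\to\infty}\frac{I(X^T;\hat X^T)}{T+1},\\
C_\infty(X,U)&\triangleq\limsup_{T\to\infty}\frac{1}{T+1}\sum_{t=0}^T\mathbb{E}[qX_t^2+rU_t^2].
\end{align*}
The uplink and downlink rates are defined in the same way from the two directed informations. Put
\begin{align}
\Delta(\alpha)&\triangleq(a^2-1)^2\alpha^2+2(a^2+1)\alpha+1,\label{eqDelta}\\
\lambda(\alpha)&\triangleq\frac{(a^2+1)\alpha+1+\sqrt{\Delta(\alpha)}}{2\alpha}.\label{eqlambda}
\end{align}
The following statement contains Lemma~1 and Proposition~3 of \cite{pth}.

\begin{lemma}
\label{lem1}
Let $n>0$ and $m+w>0$. The information rates depend on the noise variances only through $\alpha$:
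\begin{align}
I_\infty(X\rightarrow\hat X)&=\tfrac12\log\lambda(\alpha),\label{equp}\\
I_\infty(X\leftarrow\hat X)&=\tfrac12\log(1+k^2\alpha),\label{eqdown}\\
I_\infty(X;\hat X)&=\tfrac12\log\lambda(\alpha)+\tfrac12\log(1+k^2\alpha).\label{eqtotal}
\end{align}
Moreover, $\lambda(\alpha)=1+\Sigma/n$, where $\Sigma$ is the only positive solution of
\begin{equation}
\label{eqare}
\left(\frac{a^2n}{\Sigma+n}-1\right)\Sigma+m+w=0.
\end{equation}
If also $|a+k|<1$, then
\begin{equation}
\label{eqcost}
C_\infty(X,U)=\frac{(q+rk^2)(m+w+k^2n)}{1-(a+k)^2}+rk^2n.
\end{equation}
\end{lemma}

Formula \eqref{eqtotal} corrects a misprint in \cite[eq.~(13)]{pth}, where the term $a^2-1$ outside the square root should be $a^2+1$. As printed, that equation contains $\Sigma/n$ in place of the $1+\Sigma/n$ used in its proof.

\subsection{The need for both masks}
The next statement combines Propositions~1 and~2 of \cite{pth}.

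\begin{proposition}
\label{prop1}
The privacy loss tends to $+\infty$ as $n\searrow0$ with $m+w>0$ fixed. It also tends to $+\infty$ as $m\searrow0$ with $w=0$ and $n\geq0$ fixed.
\end{proposition}

\subsection{Joint design of the masks}
Write $I_\infty(\alpha)$ for \eqref{eqtotal}. The following is Proposition~4 of \cite{pth}, with a convexity statement added.

\begin{proposition}
\label{prop2}
For every $a\in\mathbb{R}$ and $k\neq0$, the privacy loss $I_\infty(\alpha)$ is a strictly convex function of $\log\alpha$. It has a unique minimizer on $(0,\infty)$, which is the only positive solution of
\begin{equation}
\label{eqquartic}
(a^2-1)^2\alpha^4+2(a^2+1)\alpha^3-\frac{2}{k^2}\alpha-\frac{1}{k^4}=0.
\end{equation}
\end{proposition}

\subsection{Privacy versus control cost}
Suppose $|a+k|<1$ and $w>0$. For fixed $\alpha$, the privacy loss is constant, while the cost \eqref{eqcost} is a nonnegative multiple of $m+w$. We thus recover the observation of \cite{pth} that one may take $m=0$ when minimizing a positively weighted sum of the two.

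\section{Proofs}

\subsection{Proof of Lemma~\ref{lem1}}
Let $c=1+a^2+1/\alpha$ and $\chi(z)=z^2-cz+a^2$. The discriminant of $\chi$ is $\Delta(\alpha)/\alpha^2$, so its larger root is $\lambda=\lambda(\alpha)$. Call the other root $\mu=a^2/\lambda$. Since $\chi(1)=-1/\alpha<0$,
\[
0\leq\mu<1<\lambda .
\]
With $z=1+\Sigma/n$, the left side of \eqref{eqare} is $-n\chi(z)/z$. Hence $\Sigma=n(\lambda-1)$ is the only positive solution of \eqref{eqare}.

\emph{Uplink.} The mask $N_t$ is independent of $(X^t,Y^{t-1})$, so $I(X^t;Y_t\mid Y^{t-1})=h(Y_t\mid Y^{t-1})-h(N_t)$. These terms sum to $h(Y^T)-h(N^T)$. Now set $S_0=Y_0=X_0+N_0$ and, for $t\geq1$,
\begin{equation}
\label{eqS}
S_t\triangleq Y_t-(a+k)Y_{t-1}=Z_t+N_t-aN_{t-1},
\end{equation}
where the last equality follows from \eqref{eqmodel}. The map $Y^T\mapsto S^T$ is triangular with unit diagonal, so it preserves entropy. Therefore
\[
I(X^T\rightarrow Y^T)=\tfrac12\log D_T,\quad
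D_T\triangleq\det\big(\operatorname{Cov}(S^T)/n\big).
\]
By \eqref{eqS}, this matrix is tridiagonal, with diagonal $(1+\sigma/n,c,\dots,c)$ and adjacent entries $-a$. Expansion along the last row gives
\begin{equation}
\label{eqrec}
D_T=cD_{T-1}-a^2D_{T-2}\qquad(T\geq1),
\end{equation}
with $D_{-1}=1$ and $D_0=1+\sigma/n$. The characteristic polynomial of \eqref{eqrec} is $\chi$, so
\[
D_T=\frac{(D_0-\mu)\lambda^{T+1}+(\lambda-D_0)\mu^{T+1}}{\lambda-\mu}.
\]
Since $D_0\geq1>\mu$, the coefficient of $\lambda^{T+1}$ is positive. Thus $\frac{1}{T+1}\log D_T\to\log\lambda$, which proves \eqref{equp}.

\emph{Downlink.} By \eqref{eqmodel},
\begin{equation}
\label{eqclosed}
X_t=(a+k)X_{t-1}+kN_{t-1}+Z_t,
\end{equation}
and $(N_{t-1},Z_t)$ is independent of $X^{t-1}$. The conditional variance of $X_t$ is therefore $p+k^2n$ given $X^{t-1}$. Given $(X^{t-1},Y^{t-1})$, it is $p$. Hence $I(X^T\leftarrow Y^T)=\frac T2\log(1+k^2\alpha)$, which proves \eqref{eqdown}. Both directed rates exist as limits, so \eqref{eqcons} gives \eqref{eqtotal}.

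\emph{Control cost.} By \eqref{eqclosed}, $P_t=\mathbb{E}[X_t^2]$ satisfies $P_t=(a+k)^2P_{t-1}+p+k^2n$. If $|a+k|<1$, it converges to $(p+k^2n)/(1-(a+k)^2)$. Since $\mathbb{E}[U_t^2]=k^2(P_t+n)$, averaging gives \eqref{eqcost}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop1}}
Both terms of \eqref{eqtotal} are positive. The first diverges as $\alpha\to0$, because $\lambda=c-\mu>1/\alpha$. The second diverges as $\alpha\to\infty$. In the remaining case $n=0<m$, we have $\hat X_1=X_1$, a nondegenerate Gaussian variable, so the mutual information is infinite for every $T\geq1$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop2}}
Differentiating $\lambda+a^2/\lambda=1+a^2+1/\alpha$ gives $(\lambda-\mu)\lambda'/\lambda=-1/\alpha^2$. Since $\lambda-\mu=\sqrt{\Delta(\alpha)}/\alpha$, it follows from \eqref{eqtotal} that
\begin{equation}
\label{eqder}
2\,\frac{dI_\infty}{d\log\alpha}
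=\frac{\alpha}{\alpha+k^{-2}}-\frac{1}{\sqrt{\Delta(\alpha)}}.
\end{equation}
As $\alpha$ runs over $(0,\infty)$, the first fraction increases strictly from $0$ to $1$. By \eqref{eqDelta}, the second decreases from $1$ to $0$. So $I_\infty$ is strictly convex in $\log\alpha$, and \eqref{eqder} has exactly one zero, which is the unique minimizer. For $\alpha>0$, the two fractions are equal if and only if $\alpha^2\Delta(\alpha)=(\alpha+k^{-2})^2$, and this is \eqref{eqquartic}.\hfill$\blacksquare$

\section{Future Work}
The ratio $D_t/D_{t-1}$ equals $1+v_t/n$, so \eqref{eqrec} is the familiar linearization of the scalar Riccati recursion, reached here without deriving that recursion. For a vector plant whose whole state is measured, the analogue of \eqref{eqS} gives a block tridiagonal matrix. It would be interesting to know whether observation (B) in Section~\ref{secintro} has a counterpart that identifies optimal mask covariance matrices.

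\end{document}
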